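# The identifiability of shared frailty models with a time-varying shift and the exceptional role of the Addams family

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shared frailty models, the frailty-weighted hazard is often supplemented by a background hazard on which the frailty does not act. This amounts to a time-varying shift of the frailty. We ask whether the frailty distribution can still be recovered when both hazards are unspecified, follow-up is finite and there are no covariates. For pairs of event times, we prove that it can if and only if the frailty is not a shifted member of the Addams family, that is, not a shifted gamma or a shifted and scaled negative binomial, Poisson or binomial variable. In these cases we determine all models that generate the same data. In particular, a gamma frailty cannot be distinguished from a discrete frailty with an atom at zero, and we give the exact range of the mass of that atom. For time-varying frailties with $d$ components, clusters of size $2d+1$ always identify the model. For clusters of size $2d$ and analytic baseline hazards, the only exceptions are four multivariate analogues of the Addams distributions, and each of them occurs.

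**Keywords:** Addams family, Background hazard, Cure rate, Discrete distributions, Frailty, Identifiability

## 1 Introduction

Association between clustered event times is commonly attributed to a latent factor, the frailty, which multiplies the hazard rates of all members of a cluster. The frailty distribution is then reflected in the cross-ratio function (CRF) of Clayton (1978) or, equivalently, in the relative frailty variance (RFV) among survivors. Farrington et al. (2012) proposed selecting frailty distributions by the shape of the RFV. They also introduced the Addams family, whose RFV is an exponential function of the cumulative baseline hazard; see Bardo et al. (2024) for its estimation.

In many applications, part of the risk is unrelated to the frailty. Caroni et al. (2010) added a second hazard rate to a discrete frailty model for this reason, and related models are used for excess mortality (Zahl, 1997; Palloni and Beltrán-Sánchez, 2017). Bardo and Unkel (2023) carried the model of Caroni et al. over to clustered data and interpreted the second hazard as a shift of the support of the frailty. They proved that the RFV of a time-invariant discrete frailty with ordered support tends to infinity or to zero, according to whether there is an atom at zero. They also showed by examples that this dichotomy disappears once the shift varies with time.

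This leaves a natural question. Does a time-varying shift merely distort the RFV, or can it make different frailty distributions produce the same data?

Several special cases are understood. Without a background hazard, pairs identify the frailty distribution up to scale (Oakes, 1989; Honoré, 1993). A two-point frailty with a background hazard is a mixture of two product distributions. For such mixtures, Hall and Zhou (2003) showed that pairs leave a two-parameter ambiguity, which triples remove. For mixtures of $k$ classes, $2k-1$ observations per cluster are sufficient and in general necessary (Vandermeulen and Scott, 2019). Begun and Yashin (2019) give identifiability results for frailties driven by Lévy processes. We are not aware of a result for an arbitrary frailty distribution combined with an arbitrary background hazard.

The present paper settles the question for a scalar frailty. Pairs identify the model for every frailty distribution outside the Addams family and for none inside it. Thus the exceptions are the gamma distribution and the three standard discrete choices. We then consider frailties with $d$ components, which include the piecewise constant frailties of Bardo and Unkel (2023). We find the cluster size from which identification always holds, and we classify the exceptions one step below it.

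Section 2 introduces the model. Section 3 states and interprets the results, and Section 4 contains concluding remarks. The proofs are given in the Appendices.

## 2 Shared frailty models with a time-varying shift

Let $T^{(1)},\dots,T^{(J)}$ be the event times of a cluster, also called targets. They are independent given a frailty vector $Z\in\mathbb R^d_{\ge0}$ and have hazard rates

$$
\lambda^{(j)}(t\mid Z)=Z^\top\lambda_0^{(j)}(t)+\lambda_+^{(j)}(t),\qquad 0\le t\le\tau_j<\infty. \tag{1}
$$

The baseline hazards $\lambda_0^{(j)}$ take values in $\mathbb R_{\ge0}^d$, and the background hazards $\lambda_+^{(j)}$ take values in $\mathbb R_{\geq 0}$. Both are integrable, with cumulative versions $\Lambda_0^{(j)}$ and $\Lambda_+^{(j)}$.

To exclude redundant components, we make two assumptions. The distribution of $Z$ is not concentrated on an affine hyperplane. For each $j$, the $d$ components of $\lambda_0^{(j)}$ are linearly independent as integrable functions. No moments of $Z$ are required. We call $(Z,\lambda_0,\lambda_+)$ a *specification*.

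For $d=1$, model (1) is the shifted model with shift $\lambda_+^{(j)}(t)/\lambda_0^{(j)}(t)$. If the components of $\lambda_0^{(j)}$ are supported on consecutive time intervals, the frailty is piecewise constant.

Let $\mathcal L(s)=\operatorname E\exp\{-s^\top Z\}$ and $K=\ln\mathcal L$. The population survival function satisfies

$$
\ln S(\boldsymbol t)=K(s)-\sum_{j=1}^J\Lambda_+^{(j)}(t_j),\qquad s=\sum_{j=1}^J\Lambda_0^{(j)}(t_j). \tag{2}
$$

The function $K$ is analytic on $(0,\infty)^d$. Among event-free clusters, $Z$ has mean $m(s)=-\nabla K(s)$ and positive definite covariance matrix $H(s)=\nabla^2K(s)$. We regard $S$ as known on $\prod_j[0,\tau_j]$. Event times that are censored at the $\tau_j$ contain no further information.

Two specifications are *equivalent* if there are an invertible matrix $N$ and a vector $b$ such that $\tilde Z$ is distributed as $N^\top Z+b$ and, almost everywhere and for all $j$,

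$$
\lambda_0^{(j)}=N\tilde\lambda_0^{(j)},\qquad \lambda_+^{(j)}=\tilde\lambda_+^{(j)}+b^\top\tilde\lambda_0^{(j)}.
$$

Equivalent specifications describe the same random hazard rates. A specification is *identified* if every specification with the same $d$ and the same $S$ is equivalent to it.

For $d=1$, we always move the lower end of the support of $Z$ into the background hazard, so that the support starts at zero. Then $P(Z=0)$ is the fraction of clusters that are not susceptible to the frailty-weighted hazard. We write $\sigma^2=K''$, so that the RFV of $Z$ is $\sigma^2/m^2$.

With this convention and with $\operatorname E(Z)=1$, the Addams family has $\text{RFV}(s)=\gamma e^{\alpha s}$, where $\gamma>0$ and $\alpha\ge0$. Its members with $\alpha<0$ are shifted versions of these. We put $\kappa=\gamma-\alpha$ and denote the distribution by $\mathcal{AF}(\gamma,\kappa)$. Table 1 lists the possibilities.

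| Parameters | $\mathcal L(s)$ | Distribution |
|---|---|---|
| $\kappa=\gamma$ | $(1+\gamma s)^{-1/\gamma}$ | gamma |
| $0<\kappa<\gamma$ | $\{(\gamma-\kappa e^{-\alpha s})/\alpha\}^{-1/\kappa}$ | scaled negative binomial |
| $\kappa=0$ | $\exp\{(e^{-\gamma s}-1)/\gamma\}$ | scaled Poisson |
| $\kappa=-1/n,\ n\in\mathbb N$ | $\{(\gamma-\kappa e^{-\alpha s})/\alpha\}^{n}$ | scaled binomial |

*Table 1. The distributions $\mathcal{AF}(\gamma,\kappa)$.*

## 3 Identifiability

### 3.1 Pairs and the Addams family

Let $d=1$ and $J=2$. The background hazards affect the CRF, but they cancel from

$$
\ln\frac{S(t_1,t_2)}{S(t_1,0)S(0,t_2)}=\Phi\big(\Lambda_0^{(1)}(t_1),\Lambda_0^{(2)}(t_2)\big),\qquad \Phi(u,v)=K(u+v)-K(u)-K(v). \tag{3}
$$

The unknown time scales can be removed as well. Define

$$
Q(s)=\frac{(\ln\sigma^2)''(s)}{\sigma^2(s)}.
$$

This is the excess kurtosis minus the squared skewness of the frailty among survivors. For smooth positive hazards, (2) gives

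$$
Q=\frac{\partial_1\partial_2\ln D}{D},\qquad D=\partial_1\partial_2\ln S.
$$

Hence $Q$, evaluated at the cumulative hazard $s$ belonging to $(t_1,t_2)$, is determined by the data whatever the shift. It decides identifiability.

**Proposition 1.** *Let $d=1$ and $J=2$. The following statements are equivalent.*

*(i) The specification is not identified.*

*(ii) $Q$ is constant.*

*(iii) Up to shift and scale, $Z$ belongs to the Addams family.*

*For $\mathcal{AF}(\gamma,\kappa)$, the constant is $Q=2\kappa$.*

*Proof.* See Appendix B. ∎

Inverse Gaussian, log-normal and positive stable frailties are therefore identified from arbitrarily short follow-up. So is every $k$-point frailty that is not a shifted and scaled binomial variable.

For the Addams family, the ambiguity can be described completely. Let

$$
F_j(t)=1-m\big(\Lambda_0^{(j)}(t)\big)
$$

be the decline in the mean frailty caused by selection through target $j$. Let $h^{(j)}$ be the marginal hazard rate of $T^{(j)}$.

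**Proposition 2.** *Let $d=1$, $J=2$ and $Z\sim\mathcal{AF}(\gamma,\kappa)$. Up to equivalence, the specifications with the same $S$ correspond one-to-one to the pairs $c_1,c_2>0$ that satisfy*

$$
c_1c_2\gamma\ge\kappa,\qquad c_jF_j(\tau_j)<1,\qquad \tilde\lambda_+^{(j)}:=h^{(j)}-\frac{F_j'}{c_{3-j}\gamma-\kappa F_j}\ge0\ \text{ a.e.},\qquad j=1,2. \tag{4}
$$

*The specification belonging to $(c_1,c_2)$ has frailty $\tilde Z\sim\mathcal{AF}(c_1c_2\gamma,\kappa)$, background hazards $\tilde\lambda_+^{(j)}$, and baseline hazards determined by $\tilde F_j=c_jF_j$. All pairs with $1\le c_j<1/F_j(\tau_j)$ satisfy (4).*

*The possible values of $P(\tilde Z=0)$ form an interval that contains $P(Z=0)$. Its upper end, which is not attained, is*

$$
\rho=\frac{S(\tau_1,0)\,S(0,\tau_2)}{S(\tau_1,\tau_2)}.
$$

*If $Z$ is gamma distributed, the interval is $[0,\rho)$.*

*Proof.* See Appendix B. ∎

As an example, take a unit exponential frailty with $\lambda_0^{(j)}=1$, no background hazard and $\tau_j=1$. Then $S(t_1,t_2)=(1+t_1+t_2)^{-1}$ and $\rho=3/4$. The choice $c_1=c_2=3/2$ gives, after rescaling,

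$$
P(\tilde Z=z)=\frac59\Big(\frac49\Big)^z,\quad z=0,1,\dots,\qquad
\tilde\lambda^{(j)}(t\mid\tilde Z)=\tilde Z\Big(\frac1{2-t}+\frac1{3+t}\Big)+\frac1{3+t}.
$$

Direct calculation confirms that the survival function of this model is

$$
\frac{5}{(3+t_1)(3+t_2)-(2-t_1)(2-t_2)}=\frac1{1+t_1+t_2}.
$$

In the first model the frailty is continuous, its RFV is constant, and every cluster is susceptible. In the second the frailty is discrete, its RFV grows exponentially, and more than half of the clusters are not susceptible. No sample of pairs can tell the two apart.

The reason is that, for the Addams family, the association (3) depends on time only through $F_1(t_1)F_2(t_2)/\gamma$. Stronger selection can thus be traded against a larger frailty variance, and the background hazards repair the margins. The data fix $\kappa$, but they do not fix the growth rate $\alpha=\gamma-\kappa$ of the RFV.

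The finiteness of follow-up matters here. Suppose that follow-up is unlimited and that all specifications are required to have divergent cumulative baseline hazards. Then $F_j$ and $\tilde F_j$ both tend to one, which forces $c_1=c_2=1$.

### 3.2 Larger clusters and frailties with several components

The ambiguity disappears in sufficiently large clusters.

**Proposition 3.** *If $J\ge2d+1$, every specification is identified.*

*Proof.* See Appendix C. ∎

For a scalar frailty, triples therefore suffice. It is essential that they are analysed jointly. For an Addams frailty, a common value $c_j=c$ slightly above one changes the frailty distribution and preserves all bivariate margins. Pairwise methods cannot resolve the ambiguity, however large the clusters are.

At the critical size $J=2d$, the Addams family is replaced by the distributions with the following Laplace transforms. Here $\eta_i>0$, $\nu>0$ and $n\in\mathbb N$, and in each line the $\pi_i$, including $\pi_0$, are positive and sum to one.

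$$
\begin{aligned}
&\text{independent Poisson:}&&\exp\Big\{\textstyle\sum_{i=1}^d\eta_i(e^{-s_i}-1)\Big\},\\
&\text{multinomial:}&&\Big(\pi_0+\textstyle\sum_{i=1}^d\pi_ie^{-s_i}\Big)^n,\\
&\text{negative multinomial:}&&\pi_0^\nu\Big(1-\textstyle\sum_{i=1}^d\pi_ie^{-s_i}\Big)^{-\nu},\\
&\text{negative multinomial-gamma:}&&\pi_0^\nu\Big(1+s_d-\textstyle\sum_{i=1}^{d-1}\pi_ie^{-s_i}\Big)^{-\nu}.
\end{aligned}\tag{5}
$$

For $d=1$ these are, up to scale, the distributions in Table 1.

**Proposition 4.** *Let $d\ge2$ and $J=2d$.*

*(i) Suppose that two inequivalent specifications have the same $S$ and that their baseline hazards are real-analytic on the intervals $(0,\tau_j)$. Then each of the two frailties is an invertible affine image of one of the distributions in (5).*

*(ii) For every distribution in (5), there are two inequivalent specifications with analytic hazards and the same $S$, one of which has this frailty distribution.*

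*Proof.* See Appendix D. ∎

The threshold $2d+1$ is therefore sharp for every $d$. There is one contrast to the scalar case. For $d=1$, an exceptional frailty is unidentified for all baseline hazards. For $d\ge2$, the proof shows that the baseline hazards must also have a special form: locally, the baseline hazards of all targets are given by one vector of rational functions after suitable changes of time.

## 4 Discussion

We have determined when a time-varying shift hides the frailty distribution. For a scalar frailty, this happens exactly for pairs with an Addams frailty. For $d$ components, it never happens in clusters of size $2d+1$ or more. At size $2d$ and for analytic baseline hazards, it is confined to four families.

Bardo and Unkel (2023) suggested using the trend of the RFV as evidence for or against a cure fraction. Our results delimit this use. If a background hazard is admitted and left unspecified, paired data from an Addams frailty only confine the non-susceptible fraction to an interval. A point estimate then rests on further assumptions about the hazards, such as a parametric form. A third event time per cluster removes the need for them.

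We have not classified the exceptions for $J<2d$, nor for $J=2d\ge4$ with non-analytic baseline hazards. We have also not studied estimation, which may be delicate for frailties close to the Addams family.

## Appendix A: Reduction to the baseline hazards

Throughout the Appendices, we compare two specifications with the same $S$ and mark the second with a tilde. Put $v_j=\lambda_0^{(j)}(t_j)$. For a set $G$ of targets, let $V_G$ be the matrix with columns $v_j$, $j\in G$.

Call $t_j\in(0,\tau_j)$ *regular* if all cumulative hazards of target $j$, in both specifications, are differentiable at $t_j$ with the hazards as derivatives. Almost every time is regular.

The vectors $v_j$ at regular times span $\mathbb R^d$. Hence, for $|G|=d$, regular times can be chosen successively so that $V_G$ is invertible, starting from any nonzero column. At such times every coordinate of $s$ is positive, so $K$ is analytic near $s$. The same holds for the second specification.

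**Lemma 1.** *Let $J\ge2d$. If $\lambda_0^{(j)}=N\tilde\lambda_0^{(j)}$ almost everywhere for all $j$, with one invertible matrix $N$, then the specifications are equivalent.*

*Proof.* The function $\Psi(r)=\tilde K(r)-K(Nr)$ is analytic on the convex open set where $r$ and $Nr$ have positive coordinates. By (2), $\Psi(\sum_j\tilde\Lambda_0^{(j)}(t_j))$ is a sum of functions of the individual $t_j$.

Choose disjoint sets $G_1,G_2$ of size $d$, and regular times at which $\tilde V_{G_1}$ and $\tilde V_{G_2}$ are invertible. For $i=1,2$, the map

$$
(t_j)_{j\in G_i}\mapsto\sum_{j\in G_i}\tilde\Lambda_0^{(j)}(t_j)
$$

is continuous and has an invertible derivative at the chosen point. By Brouwer's fixed point theorem, its image contains a neighbourhood of the value at that point.

Consequently $\Psi(r_0+x+y)=\psi_1(x)+\psi_2(y)$ for a fixed $r_0$ and all small $x,y\in\mathbb R^d$. The Hessian of $\Psi$ therefore vanishes near $r_0$, and $\Psi$ is affine there.

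It follows that, for some $b$, the Laplace transforms of $\tilde Z$ and $N^\top Z+b$ are proportional on an open set. The two probability distributions are then equal. The relation between the background hazards follows from (2). ∎

## Appendix B: Proofs of Propositions 1 and 2

The invariant $Q$ is, up to a constant factor, the curvature of the metric $D\,dt_1dt_2$. The first step below is a version of the classical fact that a surface with two independent infinitesimal isometries has constant curvature. The second is the one-sided case of the classification of quadratic variance functions by Morris (1982). We give direct proofs.

**Step 1: if $Q$ is not constant, the specification is identified.** For $v>0$, the function $\Phi(\cdot,v)$ is continuous on $[0,\infty)$. On $(0,\infty)$ it is analytic, with derivative $K'(u+v)-K'(u)>0$. The same is true of $\tilde\Phi$.

Setting $t_2=\tau_2$ in (3) therefore gives $\tilde\Lambda_0^{(1)}=f(\Lambda_0^{(1)})$. Here $f$ is continuous with $f(0)=0$, and it is analytic with $f'>0$ on $(0,\Lambda_0^{(1)}(\tau_1))$. Likewise $\tilde\Lambda_0^{(2)}=g(\Lambda_0^{(2)})$.

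Hence $\Phi(u,v)=\tilde\Phi(f(u),g(v))$ on a rectangle. Applying $\partial_u\partial_v$ gives

$$
\sigma^2(u+v)=\tilde\sigma^2\big(f(u)+g(v)\big)f'(u)g'(v).
$$

Take logarithms, apply $\partial_u\partial_v$ again, and divide by the last identity. This yields

$$
Q(u+v)=\tilde Q\big(f(u)+g(v)\big). \tag{B1}
$$

Differentiation of (B1) shows that $Q'(u+v)$ equals both $\tilde Q'f'(u)$ and $\tilde Q'g'(v)$. If the analytic function $Q$ is not constant, then $Q'(u+v)\ne0$ on a dense subset of the rectangle. Thus $f'(u)=g'(v)$ throughout, so $f$ and $g$ are the same linear function. Lemma 1 applies.

**Step 2: $Q$ is constant exactly for the Addams family.** Suppose that $Q\equiv2\kappa$. Since $m'=-\sigma^2$, one integration gives

$$
(\ln\sigma^2)'=-2\kappa m-\alpha
$$

for a constant $\alpha$. Hence $(\sigma^2)'=(2\kappa m+\alpha)m'$, and $\sigma^2=\kappa m^2+\alpha m+\text{const}$.

As $s\to\infty$, the mean $m(s)$ tends to zero, the lower end of the support. Also $\int_1^\infty\sigma^2\,ds=m(1)<\infty$. The constant therefore vanishes, and $\sigma^2>0$ implies $\alpha\ge0$. We obtain

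$$
(1/m)'=\kappa+\alpha/m. \tag{B2}
$$

The solutions of (B2) extend smoothly to $s=0$. If $1/m$ vanished there, $m$ would not be integrable at zero, contradicting $K(0+)=0$. So $Z$ has a finite mean, and we may rescale it to $m(0)=1$.

Put $\gamma=\kappa+\alpha=\sigma^2(0)>0$. Solving (B2) gives the transforms of Table 1, apart from the restriction on negative $\kappa$. If $\kappa<0$ and $-1/\kappa\notin\mathbb N$, the expansion of the transform in powers of $e^{-\alpha s}$ converges for large $s$ and has a negative coefficient. This is impossible for the Laplace transform of a probability distribution.

Conversely, each entry of Table 1 satisfies $\sigma^2=\kappa m^2+\alpha m$, and hence $Q=2\kappa$. This proves that (ii) and (iii) are equivalent.

**Step 3: the exceptional models.** Let $Z\sim\mathcal{AF}(\gamma,\kappa)$ and $F=1-m$. Then

$$
F'=(1-F)(\gamma-\kappa F),
$$

and $F$ is a diffeomorphism from $[0,\infty)$ onto $[0,1)$. Moreover,

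$$
-K(s)=\int_0^{F(s)}\frac{dx}{\gamma-\kappa x},\qquad
\Phi(u,v)=-\frac1\kappa\ln\Big\{1-\kappa\frac{F(u)F(v)}{\gamma}\Big\}. \tag{B3}
$$

For $\kappa=0$, the second expression is read as $F(u)F(v)/\gamma$.

The first identity in (B3) follows from $-K'=1-F$. For the second, let $\alpha>0$, $x=e^{-\alpha u}$ and $y=e^{-\alpha v}$. Then $F(u)=\gamma(1-x)/(\gamma-\kappa x)$, and for $\kappa\neq0$ the claim reduces to

$$
(\gamma-\kappa x)(\gamma-\kappa y)-\kappa\gamma(1-x)(1-y)=\alpha(\gamma-\kappa xy).
$$

The Poisson and gamma cases follow by substituting $F(u)=1-e^{-\gamma u}$ and $F(u)=\gamma u/(1+\gamma u)$, respectively.

Now consider any specification with the same $S$. By (B1) and Step 2, its frailty is $\mathcal{AF}(\tilde\gamma,\kappa)$ after rescaling, with the same $\kappa$. By (B3), equality of the associations (3) means that

$$
\frac{\tilde F_1(t_1)\tilde F_2(t_2)}{\tilde\gamma}=\frac{F_1(t_1)F_2(t_2)}{\gamma}.
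$$

Equivalently, $\tilde F_j=c_jF_j$ and $\tilde\gamma=c_1c_2\gamma$ for some $c_1,c_2>0$. A distribution $\mathcal{AF}(\tilde\gamma,\kappa)$ and baseline hazards with these properties exist exactly when the first two conditions in (4) hold. The baseline hazards are then given by $\tilde\Lambda_0^{(j)}=\tilde F^{-1}(c_jF_j)$.

It remains to match the margins. By (B3),

$$
-\tilde K\big(\tilde\Lambda_0^{(j)}(t)\big)=\int_0^{F_j(t)}\frac{dx}{c_{3-j}\gamma-\kappa x},
$$

where the denominator is positive. The margins therefore agree exactly when $\tilde\lambda_+^{(j)}$ is the function defined in (4). Each equivalence class has only one representative with mean one and support starting at zero, so the correspondence is one-to-one.

The pair $(1,1)$ satisfies (4). The conditions are preserved when $c_j$ increases, as long as $c_jF_j(\tau_j)<1$. Since $F_j(\tau_j)<1$, there are admissible pairs other than $(1,1)$. This shows that (iii) implies (i) and completes the proof of Proposition 1.

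The same monotonicity shows that the admissible values of $\tilde\gamma$ form an interval containing $\gamma$. Its upper end $\gamma/\{F_1(\tau_1)F_2(\tau_2)\}$ is not attained. Finally,

$$
P(\tilde Z=0)=(1-\kappa/\tilde\gamma)^{1/\kappa},
$$

read as $e^{-1/\tilde\gamma}$ for $\kappa=0$. This is continuous and strictly increasing in $\tilde\gamma$. By (3) and (B3), its value at the upper end is $\rho$. For a gamma frailty, $P(Z=0)=0$, so the interval is $[0,\rho)$. ∎

## Appendix C: Proof of Proposition 3

We apply the argument of Anderson and Rubin (1956) for factor analysis to the mixed derivatives of $\ln S$.

Fix a target $l$ and disjoint sets $G_1,G_2$ of size $d$ that do not contain $l$. Choose regular times at which $V_{G_1}$ and $\tilde V_{G_2}$ are invertible. Then $s$ and $\tilde s$ have positive coordinates. Differentiating (2) with respect to $t_i$ and $t_k$ gives

$$
v_i^\top Hv_k=\tilde v_i^\top\tilde H\tilde v_k,\qquad i\in G_1,\ k\in G_2\cup\{l\}.
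$$

Hence

$$
v_k=N\tilde v_k\quad\text{for }k\in G_2\cup\{l\},\qquad N=(V_{G_1}^\top H)^{-1}\tilde V_{G_1}^\top\tilde H. \tag{C1}
$$

The equations for $k\in G_2$ show that $N=V_{G_2}\tilde V_{G_2}^{-1}$, which does not depend on $t_l$. Thus $v_l=N\tilde v_l$ at all regular $t_l$. Both families of vectors span $\mathbb R^d$, so this matrix is invertible and uniquely determined by $l$. Denote it by $N_l$.

For $k\ne l$, choose $G_2$ to contain $k$. Any regular $t_k$ with $\tilde v_k\neq0$ can be used in (C1), and it gives $v_k=N_l\tilde v_k$. Therefore $N_k=N_l$, and Lemma 1 applies. ∎

## Appendix D: Proof of Proposition 4

We need the following classification.

**Casalis' Theorem** (Casalis, 1996). *Suppose that a natural exponential family on $\mathbb R^d$ has covariance matrix*

$$
\kappa mm^\top+B(m)+C
$$

*as a function of its mean $m$, with $\kappa$ a scalar, $B$ linear and $C$ constant. Then, up to an invertible affine map and a convolution power, the family is of one of the following $2d+4$ types:*

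- *independent Poisson and Gaussian coordinates ($d+1$ types);*
- *multinomial;*
- *$k$ negative multinomial coordinates, $0\le k\le d$, followed for $k<d$ by one conditionally gamma coordinate and $d-k-1$ conditionally Gaussian coordinates ($d+1$ types);*
- *$d-1$ negative multinomial coordinates and one conditionally hyperbolic coordinate.*

A Gaussian or hyperbolic coordinate puts a full line into the support, which is impossible for an affine image of a nonnegative vector. The four remaining types are those in (5). Their Laplace transforms have open domains, so every probability distribution that generates such a family belongs to it.

For part (i), it therefore suffices to show that $H$ is a function of $m$ of the stated form. The strategy follows the algebraization arguments of web geometry (Chern and Griffiths, 1978). Step 2 contains a linear analogue of Vosper's theorem (see Bachoc et al., 2017), which we prove directly.

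### Proof of part (i)

**Step 1: a linear relation.** By (2),

$$
K(s)-\tilde K(\tilde s)=\sum_jB_j(t_j),\qquad B_j=K(\Lambda_0^{(j)})-\tilde K(\tilde\Lambda_0^{(j)}).
$$

All these functions are analytic for times in $(0,\tau_j)$. Define vectors in $\mathbb R^{2d+1}$ by

$$
w_j=(v_j,-\tilde v_j,B_j'),\qquad y=(m,\tilde m,1).
$$

The vector $w_j$ depends on $t_j$ only. Differentiating once gives $w_j\cdot y=0$. Since $\partial_ky=-(Hv_k,\tilde H\tilde v_k,0)$, a second differentiation gives

$$
V^\top HV-\tilde V^\top\tilde H\tilde V=\Delta:=\operatorname{diag}(\Delta_j),\qquad \Delta_j=w_j'\cdot y. \tag{D1}
$$

Here $V$ and $\tilde V$ contain the columns of all $2d$ targets. None of their $d\times d$ minors vanishes identically. We restrict the times to a small box on which all these minors are nonzero.

Suppose that $\Delta_l\equiv0$ for some $l$. Split the targets into sets $G_1\ni l$ and $G_2$ of size $d$. Then (D1) again yields (C1), with $N=V_{G_2}\tilde V_{G_2}^{-1}$ independent of $t_l$. As in Appendix C, the relation $v_l=N\tilde v_l$ determines $N$ and shows that it is invertible. By varying $G_2$ and using analyticity, we obtain $v_k=N\tilde v_k$ for all targets and times. Lemma 1 then contradicts inequivalence.

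We may therefore shrink the box so that all $\Delta_j\ne0$. Let $U$ be the square matrix obtained by stacking $V$ on $\tilde V$. By (D1),

$$
\Delta=U^\top\operatorname{diag}(H,-\tilde H)\,U.
$$

Thus $U$ is invertible and $U\Delta^{-1}U^\top$ is block diagonal. Its off-diagonal block gives

$$
\sum_{j=1}^{2d}\frac{v_j\tilde v_j^\top}{\Delta_j}=0. \tag{D2}
$$

**Step 2: a common parametrization.** Let $E$ and $\tilde E$ be the $d$-dimensional spaces of functions of $t_1$ spanned by the components of $v_1$ and $\tilde v_1$. With $t_2,\dots,t_{2d}$ fixed, (D2) shows that the span of their products has dimension at most $2d-1$.

Choose a point at which the Wronskians of $E$ and $\tilde E$ are nonzero. There, each space has elements that vanish to the orders $0,\dots,d-1$. Let $\omega\in E$ and $\tilde\omega\in\tilde E$ have order $d-1$.

The spaces $E/\omega$ and $\tilde E/\tilde\omega$ contain $1$ and have bases with pole orders $0,\dots,d-1$. The span $W$ of their products contains elements of all pole orders $0,\dots,2d-2$. By the dimension bound, these elements form a basis of $W$. Hence the subspace $W_{d-1}$ of elements with pole order at most $d-1$ has dimension $d$, and

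$$
E/\omega=W_{d-1}=\tilde E/\tilde\omega.
$$

Take $\theta\in W_{d-1}$ with a simple pole. If $\theta^a\in W_{d-1}$ and $a\le d-2$, then $\theta\cdot\theta^a$ lies in $W$ and has pole order at most $d-1$. So $1,\theta,\dots,\theta^{d-1}$ is a basis of $W_{d-1}$.

Write $e(\theta)=(1,\theta,\dots,\theta^{d-1})^\top$. After invertible linear transformations of $Z$ and $\tilde Z$, we have $v_1=\omega e(\theta)$ and $\tilde v_1=\tilde\omega e(\theta)$. These transformations preserve the form of the covariance matrix that we seek, and Steps 2 to 4 do not use nonnegativity.

The matrices $v_1\tilde v_1^\top$ now span the space of Hankel matrices, which has dimension $2d-1$. By (D2), this space is contained in the span of the $2d-1$ matrices $v_j\tilde v_j^\top$ with $j\ge2$. The two spaces are therefore equal, and every $v_j\tilde v_j^\top$ is a Hankel matrix of rank one.

Such a matrix is a multiple of some $e(\theta)e(\theta)^\top$, unless only its last entry is nonzero. Since $v_j$ spans $\mathbb R^d$ on every time interval, we obtain on a smaller box

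$$
v_j=\omega_je(\theta_j),\qquad \tilde v_j=\tilde\omega_je(\theta_j),
$$

where $\omega_j,\tilde\omega_j,\theta_j$ are analytic functions of $t_j$, and $\omega_j\tilde\omega_j\theta_j'\ne0$. The $\theta_j$ are distinct, because the $v_j$ are pairwise independent.

From now on we use $\theta_j$ as the time variable of target $j$. This multiplies $w_j$ by a nonzero function and preserves the form of all the identities above.

**Step 3: linearization.** Let

$$
\Pi(x)=\prod_{j=1}^{2d}(x-\theta_j),\qquad p_j=\prod_{k\ne j}(\theta_j-\theta_k),\qquad n_j=\frac{w_j}{\omega_j\tilde\omega_j}.
$$

Equation (D2) says that $\sum_j(\omega_j\tilde\omega_j/\Delta_j)\theta_j^a=0$ for $a=0,\dots,2d-2$. The solutions of this Vandermonde system are the multiples of $(1/p_j)_j$. Thus $n_j'\cdot y=c\,p_j$ for one nonvanishing analytic function $c$. For $u=y/c$ we obtain

$$
n_j\cdot u=0,\qquad n_j'\cdot u=p_j,\qquad n_j\cdot\partial_ku=-\delta_{jk}p_j, \tag{D3}
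$$

where the third identity is the derivative of the first. As $U$ is invertible and the last coordinate of $y$ is one, the vectors $u,\partial_1u,\dots,\partial_{2d}u$ form a basis.

*The map $u$ is affine in each $\theta_j$.* For $i\ne j$, both $n_i\cdot u$ and $n_i'\cdot u$ are affine in $\theta_j$. Hence $\partial_j^2u$ is orthogonal to $n_i$ and $n_i'$. Orthogonality to these $n_i$ gives $\partial_j^2u=a_0u+a_1\partial_ju$. Orthogonality to $n_i'$ then gives

$$
a_0-\frac{a_1}{\theta_i-\theta_j}=0\qquad\text{for all }i\ne j.
$$

There are at least two such $i$, so $a_0=a_1=0$.

*The map $u$ is symmetric.* For $i\ne k$, put

$$
r=(\theta_i-\theta_k)\partial_i\partial_ku+\partial_iu-\partial_ku.
$$

For a function that is affine in each variable, this expression vanishes exactly when the function is symmetric in $\theta_i$ and $\theta_k$.

For $l\notin\{i,k\}$, the function $p_l$ is of this kind, so $n_l\cdot r=n_l'\cdot r=0$. Furthermore, (D3) gives $n_i\cdot\partial_i\partial_ku=p_i/(\theta_i-\theta_k)$, whence $n_i\cdot r=0$. In the same way $n_k\cdot r=0$. Thus $r$ is a multiple of $u$, and $n_l'\cdot r=0$ forces $r=0$.

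It follows that $u$ is an affine function of the elementary symmetric polynomials in the $\theta_j$. In other words, $u=L(\Pi)$ for a fixed linear map $L$ from the polynomials of degree at most $2d$ to $\mathbb R^{2d+1}$. This map is invertible, because it takes the basis $\Pi,\partial_1\Pi,\dots,\partial_{2d}\Pi$ to a basis.

On this basis, (D3) reads $n_j\cdot L(P)=P(\theta_j)$. The identity therefore holds for every polynomial $P$ of degree at most $2d$. Coordinate $d+1$ of $n_j$ is $-1/\omega_j$. Consequently, there is one polynomial $q$ of degree at most $2d$ such that

$$
v_j=e(\theta_j)/q(\theta_j)\qquad\text{for all }j.
$$

**Step 4: the covariance matrix.** Write $L=(L_1,L_2,\ell)$ in blocks of sizes $d,d,1$. Put

$$
P=c\,\Pi=L^{-1}y,\qquad P_j(x)=\frac{P(x)}{x-\theta_j}.
$$

Differentiating $y=L(P)$ gives $\partial_jy=(\partial_jc/c)\,y-L(P_j)$. The last coordinate shows that $\partial_jc/c=\ell(P_j)$. The first block then reads

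$$
He(\theta_j)=q(\theta_j)\{L_1(P_j)-\ell(P_j)\,m\}. \tag{D4}
$$

Consider the polynomial

$$
R_\xi(x)=\frac{P(x)q(\xi)-P(\xi)q(x)}{x-\xi}.
$$

It has degree at most $2d-1$ in each of $x$ and $\xi$, it is linear in $P$, and $R_{\theta_j}=q(\theta_j)P_j$. By (D4), the equation

$$
He(\xi)=L_1(R_\xi)-\ell(R_\xi)\,m
$$

holds at the $2d$ distinct points $\xi=\theta_j$. Both sides have degree at most $2d-1$ in $\xi$, so it holds identically.

Comparing the coefficients of $1,\xi,\dots,\xi^{d-1}$ gives

$$
H=M(m,\tilde m)-m\,g(m,\tilde m)^\top,
$$

where $M$ is an affine matrix-valued function and $g$ is an affine vector-valued function.

The map from the times to $(m,\tilde m)$ is a local diffeomorphism, since $U$ is invertible. We may therefore hold $\tilde m$ fixed. On an open set of means, $H$ is then an affine function of $m$ minus $m(\Gamma m)^\top$, for a fixed matrix $\Gamma$. Symmetry of $H$ forces $\Gamma m$ to be parallel to $m$ for all $m$, so $\Gamma$ is a multiple of the identity. Hence

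$$
H=\kappa mm^\top+B(m)+C.
$$

By analyticity, this holds for the whole natural exponential family generated by $Z$. Casalis' Theorem gives the claim for $Z$, and the argument is symmetric in $Z$ and $\tilde Z$. ∎

### Proof of part (ii)

We use the same hazards for all $2d$ targets. Fix nodes $0<a_0<a_1<\dots<a_d$ and a follow-up time $\tau<1/a_d$. Let

$$
f_{\boldsymbol t}(a)=\prod_{j=1}^{2d}(1-at_j),
$$

which is a polynomial in $a$ of degree at most $2d$. In each case, we move the nodes slightly while keeping a linear functional of $f_{\boldsymbol t}$ fixed. The Jacobians needed for the implicit function theorem are nonsingular because Hermite interpolation is uniquely solvable.

*Multinomial and negative multinomial.* Both transforms have the form

$$
\Big(c_0+\sum_{i=1}^dc_ie^{-s_i}\Big)^r,\qquad \sum_{i=0}^dc_i=1.
$$

In the multinomial case, $r=n$ and all $c_i>0$. In the negative multinomial case, $r=-\nu$, $c_0>0$ and $c_1,\dots,c_d<0$. Take

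$$
\Lambda_{0,i}(t)=\ln\frac{1-a_0t}{1-a_it},\qquad \Lambda_+(t)=Ct-r\ln(1-a_0t), \tag{D5}
$$

with a constant $C$ large enough to make the background hazard positive. The baseline hazards are positive and linearly independent, and

$$
S(\boldsymbol t)=\varphi(f_{\boldsymbol t})^r\exp\Big\{-C\sum_jt_j\Big\},\qquad \varphi(f)=\sum_{i=0}^dc_if(a_i). \tag{D6}
$$

The derivatives of $\varphi$ with respect to $c_0,\dots,c_d,a_1,\dots,a_d$ are the functionals $f(a_0),\dots,f(a_d)$ and $c_1f'(a_1),\dots,c_df'(a_d)$. They form a basis of the dual of the polynomials of degree at most $2d$.

We can therefore move $a_0$ slightly and adjust the other parameters so that $\varphi$ is unchanged on these polynomials. The signs of the $c_i$ and their sum $\varphi(1)$ are preserved. This gives a second specification with the same $S$. Its baseline hazards have a new pole, so it is not equivalent to the first.

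*Negative multinomial-gamma.* Use (D5) with $r=-\nu$ for the components $i<d$ and for the background hazard, and put $\Lambda_{0,d}(t)=t/(1-a_0t)$. Then $S$ has the form (D6) with

$$
\varphi(f)=c_0f(a_0)-\beta f'(a_0)+\sum_{i=1}^{d-1}c_if(a_i),\qquad c_0=\beta=\frac1{\pi_0},\quad c_i=-\frac{\pi_i}{\pi_0}.
$$

Replace $f'(a_0)$ by $\{f(a_0+\varepsilon)-f(a_0)\}/\varepsilon$, which is a polynomial in $\varepsilon$. At $\varepsilon=0$, the derivatives of $\varphi$ with respect to its $2d+1$ parameters span the functionals

$$
f(a_0),\ f'(a_0),\ f''(a_0),\qquad f(a_i),\ f'(a_i),\quad 1\le i<d.
$$

These again form a basis. For small $\varepsilon>0$, the parameters can thus be adjusted so that $\varphi$ is unchanged.

The new functional has a positive weight at its smallest node and negative weights at its $d$ other nodes. By the previous case, it defines a negative multinomial specification with the same $S$. That frailty is discrete, so the two specifications are not equivalent.

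*Independent Poisson.* Take $\Lambda_{0,i}(t)=-\ln(1-a_it)$ for $i=1,\dots,d$, and $\Lambda_+(t)=Ct$ with $C>0$. Write

$$
f_{\boldsymbol t}(a)=1-a\sum_jt_j+a^2g_{\boldsymbol t}(a),
$$

where $g_{\boldsymbol t}$ has degree at most $2d-2$. Then

$$
\ln S(\boldsymbol t)=\sum_{i=1}^d\eta_ia_i^2\,g_{\boldsymbol t}(a_i)-\Big(C+\sum_{i=1}^d\eta_ia_i\Big)\sum_jt_j.
$$

Move $a_1$ slightly. By the same argument, the $2d-1$ parameters $\eta_1,\dots,\eta_d,a_2,\dots,a_d$ can be adjusted to preserve the first sum. A small change of $C$ preserves the second term. The baseline hazards again have a new pole, so the two specifications are not equivalent. ∎

## References

Anderson TW, Rubin H (1956) Statistical inference in factor analysis. Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability 5:111–150

Bachoc C, Serra O, Zémor G (2017) An analogue of Vosper's theorem for extension fields. Mathematical Proceedings of the Cambridge Philosophical Society 163:423–452

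Bardo M, Hens N, Unkel S (2024) On the Addams family of discrete frailty distributions for modelling multivariate case I interval-censored data. arXiv:2406.00804

Bardo M, Unkel S (2023) The shape of the relative frailty variance induced by discrete random effect distributions in univariate and multivariate survival models. arXiv:2303.04915

Begun A, Yashin A (2019) Study of the bivariate survival data using frailty models based on Lévy processes. AStA Advances in Statistical Analysis 103:37–67

Caroni C, Crowder M, Kimber A (2010) Proportional hazards models with discrete frailty. Lifetime Data Analysis 16:374–384

Casalis M (1996) The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. Annals of Statistics 24:1828–1854

Chern SS, Griffiths P (1978) Abel's theorem and webs. Jahresbericht der Deutschen Mathematiker-Vereinigung 80:13–110

Clayton DG (1978) A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. Biometrika 65:141–151

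Farrington CP, Unkel S, Anaya-Izquierdo K (2012) The relative frailty variance and shared frailty models. Journal of the Royal Statistical Society B 74:673–696

Hall P, Zhou XH (2003) Nonparametric estimation of component distributions in a multivariate mixture. Annals of Statistics 31:201–224

Honoré BE (1993) Identification results for duration models with multiple spells. Review of Economic Studies 60:241–246

Morris CN (1982) Natural exponential families with quadratic variance functions. Annals of Statistics 10:65–80

Oakes D (1989) Bivariate survival models induced by frailties. Journal of the American Statistical Association 84:487–493

Palloni A, Beltrán-Sánchez H (2017) Discrete Barker frailty and warped mortality dynamics at older ages. Demography 54:655–671

Vandermeulen RA, Scott CD (2019) An operator theoretic approach to nonparametric mixture models. Annals of Statistics 47:2704–2733

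Zahl PH (1997) Frailty modelling for the excess hazard. Statistics in Medicine 16:1573–1585
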